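\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W_2}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Sharp error amplification for probability flow ODEs\\ with kinetic and non-commuting forward processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability flow ODEs with scalar coefficients are stable in the 2-Wasserstein distance when the target is weakly log-concave. \citet{kremling} proved this and suggested an extension to matrix-valued coefficients. We give such an extension and show that its exponential cost is unavoidable. For the kinetic Langevin forward process with large friction $\Gamma$, the worst-case amplification of the score error is $\exp(\Theta(\Gamma))$, already for two-dimensional data. For variance-preserving matrix schedules with eigenvalues in $[1,K]$, it is $\exp(\Theta(\sqrt{K\min\{K,d\}}))$ in every dimension $d\ge3$. In the second case, a uniformly small score error of the reciprocal order shifts the law of a single output coordinate by a constant, while the reverse SDE remains accurate. Both lower bounds use strongly log-concave targets arbitrarily close to the standard Gaussian. The reason is that these probability flows contain Hamiltonian dynamics, which convexity does not stabilize.
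\end{abstract}

\section{Introduction}

A diffusion model turns data into noise with a linear SDE and generates samples by undoing this evolution with a learned score. Its deterministic sampler is the probability flow ODE \citep{song}. When the drift and diffusion coefficients are scalars, \citet{kremling} bound the 2-Wasserstein error of this sampler for all weakly log-concave targets with Lipschitz score. For the Ornstein--Uhlenbeck (OU) process, a score error $\cE$ contributes $\mathcal O(T\cE)$ over a horizon $T$, with a constant independent of the dimension.

Their conclusion proposes to allow vector- and matrix-valued coefficients. Such forward processes are in use: kinetic models couple the data to a velocity, and anisotropic models choose the directions in which noise is added. How much of the scalar stability survives? We answer this for variance-preserving processes, up to constants in the exponent.

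\paragraph{Contributions}
\begin{enumerate}
\item Under the assumptions of \citet{kremling}, we prove an error bound for linear forward processes that preserve the standard Gaussian (Theorem~\ref{thm:upper}). The price is a factor $e^{H\Lambda}$, where $H$ depends only on the target and $\Lambda$ only on the forward process.
\item For the kinetic Langevin process, $\Lambda=\mathcal O(1+\Gamma)$, and a factor $e^{c\Gamma}$ is necessary (Theorem~\ref{thm:kinetic}). Here the coefficients are constant in time and the target is one fixed density on $\R^2$.
\item For schedules with eigenvalues in $[1,K]$, we have $\Lambda\le\frac12\sqrt{K\min\{K,d\}}$, and this exponent is sharp simultaneously in $K$ and $d\ge3$ (Theorem~\ref{thm:general}). The target has independent coordinates, and a constant fraction of the trajectories is unstable.
\end{enumerate}

\subsection{Related Work}

Wasserstein bounds for probability flows with general scalar coefficients go back to \citet{gao}, who assume strong log-concavity. Weak log-concavity \citep{conforti} was applied to stochastic samplers by \citet{gentiloni} and to the ODE by \citet{kremling}; see \citet{chaintron} for its propagation along more general heat flows. \citet{beyler} and \citet{stephanovitch} obtain discretization bounds without assuming regularity of the score in time. The OU flow map is the heat flow map of \citet{kim}. Its Lipschitz constant and stability are studied by \citet{brigati} and \citet{chewi}, among others. The sampling bounds in these works concern scalar coefficients.

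Kinetic diffusion models were introduced by \citet{dockhorn}. The closest result to our upper bound is that of \citet{strasman}, who control the Wasserstein error of the stochastic sampler at critical damping. Like them, we use the decay of the Hessian of the log-density relative to the stationary law. \citet{liu} learn anisotropic schedules for ODE sampling, and \citet{pang} study error analysis and design for matrix-valued variance-preserving schedules, including non-commuting ones. We know of no earlier lower bound in terms of the friction or the eigenvalue range.

Existing negative results have other causes. Small score errors can create a large total variation error in the ODE \citep{li}. Errors that are small only under the forward marginals can destabilize a sampler in the tails \citep{beyler,zhou}. Here the distance is Wasserstein, and the error is small along the sampler's own trajectory, or even uniformly. For the OU process and our targets, such errors are harmless.

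The proofs borrow three known ideas: parametric resonance \citep[\S25]{arnold}, the use of randomness to convert strong shear into a positive Lyapunov exponent \citep{blumenthal}, and the construction of a flow with prescribed Jacobian \citep{moser}. Turning a vector by damping a rotating transverse direction is reminiscent of Zeno dragging in quantum mechanics \citep{aharonov}.

\paragraph{Paper outline}
Section~\ref{sec:prel} defines the samplers, and Section~\ref{sec:prop} propagates the regularity of the target. Section~\ref{sec:main} states the main results. Section~\ref{sec:proof} derives them from propositions proved in the Appendix.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|X\|_{L_2}=(\E|X|^2)^{1/2}$, and $\gamma_d$ for the standard Gaussian density. Densities and their laws share a symbol. In the lower bounds, $c$ and $C$ are positive constants that depend only on a parameter $\eta$ of the target and may change between occurrences.

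\section{Preliminaries on matrix-valued diffusion models}\label{sec:prel}

Let $F:[0,\infty)\to\R^{d\times d}$ be bounded and piecewise continuous, with symmetric part $B(t)\succeq0$ and antisymmetric part $S(t)$. The forward process is
\begin{equation}\label{eq:sde}
\mathrm dX_t=-F(t)X_t\de t+\sqrt{2B(t)}\de W_t,\qquad X_0\sim p_0 .
\end{equation}
It leaves $\gamma_d$ invariant, and $F=I$ gives the OU process. The \emph{kinetic Langevin process} with friction $\Gamma>0$ is
\begin{equation}\label{eq:kin}
\mathrm dx_t=v_t\de t,\qquad \mathrm dv_t=-(x_t+\Gamma v_t)\de t+\sqrt{2\Gamma}\de W_t,
\qquad\text{that is,}\quad F=\begin{pmatrix}0&-1\\1&\Gamma\end{pmatrix}\otimes I .
\end{equation}
The data are $x_0$, and we take $v_0$ to be an independent standard Gaussian.

Let $\dot R_t=-F(t)R_t$ and $R_0=I$, so that $\|R_t\|\le1$. Then $X_t$ is the sum of $R_tX_0$ and an independent vector with law $\hat p_t=\mathcal N(0,I-R_tR_t^\top)$. If $X_0$ were standard Gaussian, its conditional law given $X_t=y$ would be $\mathcal N(R_t^\top y,I-R_t^\top R_t)$. The density $p_t$ of $X_t$ therefore satisfies
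\begin{equation}\label{eq:ratio}
\frac{p_t}{\gamma_d}(y)=\E\,\frac{p_0}{\gamma_d}\Big(R_t^\top y+(I-R_t^\top R_t)^{1/2}Z\Big),\qquad Z\sim\gamma_d .
\end{equation}
With $u_t=\nabla\log(p_t/\gamma_d)$, the probability flow ODE in forward time is
\begin{equation}\label{eq:flow}
\dot y=-F(t)y-B(t)\nabla\log p_t(y)=-S(t)y-B(t)u_t(y).
\end{equation}
Its flow map $\Phi_{t\to s}$ sends $p_t$ to $p_s$, for either order of $s$ and $t$.

Sampling runs in reverse time $\tau=T-t$. Given a score model $s_\theta$ and a grid $\tau_k=kh$, the exponential integrator starts at $\widehat Z_0\sim\hat p_T$ and solves
\begin{equation}\label{eq:scheme}
\frac{\mathrm d\widehat Z_\tau}{\mathrm d\tau}=F(T-\tau)\widehat Z_\tau+B(T-\tau)\,s_\theta(\widehat Z_{\tau_k},T-\tau_k),\qquad \tau_k\le\tau<\tau_{k+1}.
\end{equation}
For scalar $F$, this is the scheme of \citet{kremling}.

To isolate the score error, write $s_\theta(\cdot,t)=\nabla\log p_t+\xi_t$. Call $\xi$ \emph{admissible} if it vanishes outside a time interval of length one and, on that interval, is bounded, continuous and uniformly Lipschitz in space. The \emph{ideal sampler} starts at $Y_0\sim p_T$, with $T$ beyond this interval, and solves
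\begin{equation}\label{eq:ideal}
\frac{\mathrm dY_\tau}{\mathrm d\tau}=S(t)Y_\tau+B(t)(u_t+\xi_t)(Y_\tau),\qquad t=T-\tau .
\end{equation}
Its output law $p^\xi$ does not depend on $T$. We define the score error and the \emph{amplification} by
\[
\cE(\xi)=\sup_\tau\|\xi_{T-\tau}(Y_\tau)\|_{L_2},\qquad
\cA(p_0,F)=\sup_{\xi\ne0\text{ admissible}}\frac{\W(p^\xi,p_0)}{\cE(\xi)} .
\]
Table~\ref{tab} summarizes our results in these terms.

\begin{table}[ht]
\centering
\caption{Worst-case amplification over targets satisfying Assumption~\ref{ass:target} with fixed constants $\alpha_0<1<L_0$ and $M_0$. The last two rows also take the worst schedule, for large $K$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c}
Forward process & Range & $\log\sup\cA$\\\hline
Ornstein--Uhlenbeck & any dimension & $\mathcal O(1)$\\
Kinetic Langevin & $\Gamma=2$ (critical damping) & $\mathcal O(1)$\\
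Kinetic Langevin & large $\Gamma$, data dimension $\ge2$ & $\Theta(\Gamma)$\\
$I\preceq B(t)\preceq KI$ & $3\le d\le K$ & $\Theta(\sqrt{Kd})$\\
$I\preceq B(t)\preceq KI$ & $d\ge K$ & $\Theta(K)$
\end{tabular}
\end{table}

\section{Weak concavity and matrix-valued noise}\label{sec:prop}

\begin{assumption}[Target]\label{ass:target}
We have $p_0=e^{-V}$ with $V\in C^2(\R^d)$ and $\nabla V$ $L_0$-Lipschitz. For some $\alpha_0>0$ and $M_0\ge0$, and all $x,y$ at distance $r$,
\[
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\alpha_0r^2-2\sqrt{M_0}\,r\tanh\big(\tfrac12\sqrt{M_0}\,r\big).
\]
\end{assumption}

For scalar $B$, an upper bound on $\nabla u_t$ controls the separation of reverse trajectories. For matrices it does not, since the product of a positive and a negative definite matrix can have an indefinite quadratic form. We use the following two-sided estimate instead. Put
\[
H=L_0+1+\frac{4(L_0+1)^2(\alpha_0+4M_0)}{\alpha_0^2},\qquad
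\Lambda=\int_0^\infty\|B(t)R_t\|\,\|R_t\|\de t .
\]

\begin{proposition}[Propagation of regularity]\label{prop:hess}
Under Assumption~\ref{ass:target}, $\nabla u_t(y)=R_tG_t(y)R_t^\top$ with $\|G_t(y)\|\le H$. In particular, $\nabla\log p_t$ is $(1+H)$-Lipschitz and every $\Phi_{t\to s}$ is $e^{H\Lambda}$-Lipschitz.
\end{proposition}

\begin{proposition}[Size of $\Lambda$]\label{prop:length}\leavevmode
\begin{enumerate}
\item[(i)] If $I\preceq B(t)\preceq KI$ for all $t$, then $\Lambda\le\frac12\sqrt{K\min\{K,d\}}$.
\item[(ii)] For the kinetic Langevin process, $\Lambda\le\sqrt{2+\Gamma^2/2}$ in every dimension.
\item[(iii)] If the matrices $F(t)$ are symmetric and commute with each other, then $\Lambda\le d$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{sec:main}

The upper bound uses the two remaining hypotheses of \citet{kremling}.

\begin{assumption}[Regularity in time]\label{ass:time}
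For $\tau_k\le\tau\le\tau_{k+1}$ and all $y$,
$|\nabla\log p_{T-\tau}(y)-\nabla\log p_{T-\tau_k}(y)|\le L_1h(1+|y|)$.
\end{assumption}

\begin{assumption}[Score error]\label{ass:score}
For every step $k$,
$\|s_\theta(\widehat Z_{\tau_k},T-\tau_k)-\nabla\log p_{T-\tau_k}(\widehat Z_{\tau_k})\|_{L_2}\le\cE$.
\end{assumption}

\begin{theorem}[Error bound]\label{thm:upper}
Let Assumptions~\ref{ass:target}--\ref{ass:score} hold, let $\|F(t)\|\le K$, and let $2Kh(1+H)\le1$. Put $L_2'=2K(L_1+K(2+H)^2)$. Then
\[
\W\big(\mathcal L(\widehat Z_T),p_0\big)\le e^{H\Lambda+L_2'Th}\Big(
\underbrace{\|R_T\|\,\|X_0\|_{L_2}}_{\textup{initialization}}
+\underbrace{L_2'Th\big(\|X_0\|_{L_2}+\sqrt d\big)}_{\textup{discretization}}
+\underbrace{2KT\cE}_{\textup{score}}\Big).
\]
Under Assumption~\ref{ass:target} alone, $\cA(p_0,F)\le e^{H\Lambda}\sup_t\|B(t)\|$.
\end{theorem}

The factor $e^{H\Lambda}$ comes from Gr\"onwall's inequality. The next two theorems show that its order is nevertheless correct.

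\subsection{Lower bound for the kinetic Langevin process}

Consider the data density
\begin{equation}\label{eq:mu}
\mu(x)\propto\big(1+\eta\cos x_1\,(1-\cos x_2)\big)\gamma_2(x),\qquad x\in\R^2 .
\end{equation}
The Hessian of $-\log\mu$ is uniformly $I+\mathcal O(\eta)$.

\begin{theorem}[Exponential dependence on the friction]\label{thm:kinetic}
Fix a sufficiently small $\eta>0$ and apply \eqref{eq:kin} to $p_0=\mu\otimes\gamma_2$. For every $\Gamma\ge C$ there is an admissible gradient field $\xi$ with $\cE(\xi)\ge e^{-C\Gamma}$ such that the position marginal $\mu^\xi$ of the output satisfies
\[
\W(\mu^\xi,\mu)\ge e^{c\Gamma}\,\cE(\xi).
\]
Moreover, for the data law $\mu^{\otimes n}$ with some $n\le e^{C\Gamma}$, a score error of at most $2e^{-c\Gamma}$ can cause a position error of at least $1$ in $\W$.
\end{theorem}

For $\Gamma\ge2$, the position marginals of \eqref{eq:kin} are exactly those of a time-changed OU process. The two probability flows are nevertheless very different. For large $\Gamma$, the kinetic flow is approximately Newton's equation in a potential that changes only on the time scale $\Gamma$. An unstable periodic orbit thus has time of order $\Gamma$ to act.

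\subsection{Lower bound for general schedules}

For $0<\eta\le1/4$ and $0\le\rho\le1$, let
\begin{equation}\label{eq:q}
q_\rho(a)\propto\big(1+\eta e^{-(1-\rho^2)/2}\cos(\rho a)\big)\gamma_1(a),\qquad q=q_1 .
\end{equation}
The second derivative of $-\log q_\rho$ differs from $1$ by at most $\eta/(1-\eta)\le1/3$.

\begin{theorem}[Constant error from an exponentially small perturbation]\label{thm:general}
Fix $0<\eta\le1/4$. Let $d\ge3$, $K\ge C$ and $p_0=q^{\otimes(d-2)}\otimes\gamma_2$. There is a symmetric schedule $F=B$ with $I\preceq B(t)\preceq KI$ and $B(t)=I$ for $t\ge1$, and there is an admissible $\xi$ with
\[
\sup_{t,y}|\xi_t(y)|\le\exp\big(-c\sqrt{K\min\{K,d\}}\big),\qquad \sup_{t,y}\|\nabla\xi_t(y)\|\le CK,
\]
such that, for some coordinate $i$,
\[
\W(p^\xi,p_0)\ \ge\ \int\tanh(y_i)\de p^\xi-\int\tanh(y_i)\de p_0\ \ge\ c .
\]
\end{theorem}

Taking $\eta$ small puts both targets in any class with $\alpha_0<1<L_0$, and independent Gaussian coordinates can be added to \eqref{eq:mu}. Theorem~\ref{thm:upper} and Proposition~\ref{prop:length} then give matching bounds.

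\begin{corollary}[Sharp exponents]\label{cor}
Fix $0<\alpha_0<1<L_0$ and $M_0\ge0$, and let $p_0$ range over the targets satisfying Assumption~\ref{ass:target}. For large $K$ and all $d\ge3$,
\[
\log\sup_{p_0}\ \sup_{F:\ I\preceq B\preceq KI}\cA(p_0,F)\asymp\sqrt{K\min\{K,d\}} .
\]
For the kinetic process with large $\Gamma$ and data dimension at least two, $\log\sup_{p_0}\cA\asymp\Gamma$. The implied constants depend only on $\alpha_0,M_0,L_0$.
\end{corollary}

These lower bounds also apply to the scheme \eqref{eq:scheme}. The perturbed flows are $e^{C\Gamma}$-Lipschitz and $e^{CK}$-Lipschitz, respectively, while $\|R_T\|\le Ce^{-T/\Gamma}$ and $\|R_T\|\le e^{-T}$. Initialization at $\hat p_T$ is therefore negligible for $T\ge C\Gamma^2$ and $T\ge CK+\log d$, respectively. For fixed $T$, the scheme converges in $L_2$ to the perturbed flow as $h\to0$, because the drift is uniformly Lipschitz in space and piecewise continuous in time. Hence the conclusions persist, with different constants, for all sufficiently small $h$. Both examples satisfy Assumption~\ref{ass:time}, with $L_1\le C$ and $L_1\le CK$; this follows by differentiating the explicit scores in Appendices~\ref{app:kin} and~\ref{app:loop}.

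\subsection{Comparison to commuting schedules and stochastic samplers}

By Proposition~\ref{prop:length}(iii), all commuting symmetric schedules in dimension three have $e^{3H}$-Lipschitz flows, however large $K$ is. The growth in Theorem~\ref{thm:general} for $d=3$ is thus an effect of non-commutativity. On the product target of that theorem, a diagonal schedule even splits into scalar problems, so its flow has a Lipschitz constant independent of both $K$ and $d$.

Now run the reverse SDE from $p_T$ with the schedule and the score model of Theorem~\ref{thm:general}. In our construction $B=I$ whenever $\xi\ne0$. Girsanov's theorem bounds the relative entropy of the output with respect to $p_0$ by $\sup|\xi|^2$. For an $\alpha$-strongly log-concave law, $\W^2$ is at most $2/\alpha$ times the relative entropy \citep{otto}. The error of the SDE is therefore at most $\sqrt3\sup|\xi|$, whereas that of the ODE is at least $c$.

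\subsection{Guidelines for the choice of the forward process}

The number $\Lambda$ can be computed without data, so it can be constrained when a schedule is designed or learned for ODE sampling. Kinetic models with $\Gamma\le2$ have $\Lambda\le2$. Convergence of the forward process is no substitute for such a constraint: the schedule in Theorem~\ref{thm:general} contracts at least as fast as the OU process at all times.

\section{Proof of the main results}\label{sec:proof}

The lower bounds rest on three propositions. The first produces a function of the output position that is very sensitive to the earlier state.

\begin{proposition}[Resonance]\label{prop:res}
In the setting of Theorem~\ref{thm:kinetic}, there are $t_*\in[1,\Gamma]$ and $\psi\in C_c^\infty(\R^2)$ with the following properties. Regard $\psi$ as a function of $(x,v)$ that ignores $v$, and put
\[
\Pi_t=\psi\circ\Phi_{t\to0},\qquad Q=\sup_{t_*-1\le t\le t_*}\|\nabla\Pi_t\|_{L_2(p_t)} .
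\]
For $t\le t_*$, the first two spatial derivatives of $\Pi_t$ are bounded by $e^{C\Gamma}$, and
\[
Q\ge e^{-C\Gamma},\qquad Q\ge e^{c\Gamma}\|\nabla\psi\|_{L_2(\mu)},\qquad
\int_{t_*-1}^{t_*}\|\nabla_v\Pi_t\|^2_{L_2(p_t)}\de t\ge cQ^2 .
\]
\end{proposition}

The second gives sensitivity on a set of constant probability.

\begin{proposition}[Sensitivity]\label{prop:sens}
Fix $0<\eta\le1/4$. There is $C_0=C_0(\eta)\ge1$ such that the following holds for positive integers $n,\ell$ with $N=n\ell\ge C_0$ and for $p_0=q^{\otimes n}\otimes\gamma_2$. There are a time $t_1<1$, a symmetric schedule on $[0,t_1]$ with $I\preceq B\preceq C_0n\ell^2I$, an index $i$, and a vector $z$ of length $e^{-N/2}$, such that $p_{t_1}=q_\rho^{\otimes n}\otimes\gamma_2$ for some $\rho$ and
\[
\E|f(Y+z)-f(Y)|\ge c,\qquad f(y)=\tanh\big((\Phi_{t_1\to0}(y))_i\big),\quad Y\sim p_{t_1}.
\]
\end{proposition}

Sensitivity of trajectories does not by itself change the output law. The third proposition turns it into a bias.

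\begin{proposition}[From sensitivity to bias]\label{prop:bias}
Let $p$ be a smooth density with $\int|\nabla p|\le J$, let $f:\R^d\to[-1,1]$ be $L$-Lipschitz, and put $D=\E|f(Y+z)-f(Y)|$ for $Y\sim p$. For all $\sigma,\lambda>0$ there is a smooth field $(w_\tau)_{0\le\tau\le1}$ with $|w_\tau|\le\lambda\sigma$ and $\|\nabla w_\tau\|\le\lambda$ whose flow $\Xi_\tau$ satisfies
\[
\E f(\Xi_1(Y))-\E f(Y)\ge\frac18\Big(D-|z|J-\frac{|z|}\sigma\Big)-\sigma e^{-\lambda}(L+J)-\sigma J .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Couple $\tilde X_0\sim p_T$ and $\widehat Z_0$ so that their difference is $R_TX_0$. Put
\[
\tilde X_\tau=\Phi_{T\to T-\tau}(\tilde X_0),\qquad D(\tau)=\sup_{\tau'\le\tau}\|\widehat Z_{\tau'}-\tilde X_{\tau'}\|_{L_2},\qquad m=\|X_0\|_{L_2}+\sqrt d .
\]
Equation \eqref{eq:scheme} is the exact reverse ODE with the additional drift $B\varrho_\tau$, where
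$\varrho_\tau=s_\theta(\widehat Z_{\tau_k},T-\tau_k)-\nabla\log p_{T-\tau}(\widehat Z_\tau)$.
Integration by parts and Proposition~\ref{prop:hess} give $\E|\nabla\log p_t(X_t)|^2\le(1+H)d$. Writing $D=D(\tau)$, we obtain
\[
\|\widehat Z_{\tau_k}\|_{L_2}\le m+D,\qquad \|s_\theta(\widehat Z_{\tau_k},T-\tau_k)\|_{L_2}\le\cE+(1+H)(m+D).
\]
Since $e^{Kh}-1\le2Kh$, equation \eqref{eq:scheme} yields $\|\widehat Z_\tau-\widehat Z_{\tau_k}\|_{L_2}\le2Kh(\cE+(2+H)(m+D))$. Hence
\[
\|\varrho_\tau\|_{L_2}\le\cE+2L_1h(m+D)+(1+H)\|\widehat Z_\tau-\widehat Z_{\tau_k}\|_{L_2}\le2\cE+\frac{L_2'h}K(m+D).
\]
The antisymmetric part of the drift does not change distances. With $t=T-\tau'$, it follows that
\[
D(\tau)\le D(0)+T(2K\cE+L_2'hm)+\int_0^\tau\big(H\|B(t)R_t\|\|R_t\|+L_2'h\big)D(\tau')\de\tau' .
\]
Gr\"onwall's inequality proves the first claim. The second follows in the same way from \eqref{eq:ideal}, where $D(0)=0$ and $\varrho_\tau=\xi_t(Y_\tau)$ acts for one unit of time.
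\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kinetic}]
Use Proposition~\ref{prop:res}, and set $\xi_t=\sigma\nabla\Pi_t$ on $[t_*-1,t_*]$ and $\xi_t=0$ elsewhere. The ideal sampler stays within $\sigma e^{C\Gamma}$ of the exact trajectory. Thus $W:=\W(\mu^\xi,\mu)\le\sigma e^{C\Gamma}$ and $|\cE(\xi)-\sigma Q|\le\sigma^2e^{C\Gamma}$.

The function $\Pi_t$ is constant along exact trajectories, so
$\frac{\mathrm d}{\mathrm d\tau}\Pi_t(Y_\tau)=\langle\nabla\Pi_t,B\xi_t\rangle(Y_\tau)$.
On the chosen interval this equals $\sigma\Gamma|\nabla_v\Pi_t(Y_\tau)|^2$. Integrating gives
\[
\int\psi\de\mu^\xi-\int\psi\de\mu\ge c\sigma Q^2-\sigma^2e^{C\Gamma}.
\]
By Taylor's formula under an optimal coupling, the left side is at most $\|\nabla\psi\|_{L_2(\mu)}W+e^{C\Gamma}W^2$. Choose $\sigma=e^{-C'\Gamma}$ with $C'$ large. As $Q\ge e^{-C\Gamma}$, all terms quadratic in $\sigma$ are then negligible. We get $W\le1$, $\cE(\xi)\ge e^{-C\Gamma}$ and
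\[
\frac W{\cE(\xi)}\ge\frac{cQ}{\|\nabla\psi\|_{L_2(\mu)}}\ge e^{c\Gamma}.
\]
For the last claim, take $n=\lceil W^{-2}\rceil$ independent copies. Both $\W^2$ and $\cE^2$ are multiplied by $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $n=\min\{d-2,\lfloor K/C_0\rfloor\}$ and $\ell=\lfloor\sqrt{K/(C_0n)}\rfloor$. Then $C_0n\ell^2\le K$, and $N=n\ell$ satisfies
\[
c\sqrt{K\min\{K,d\}}\le N\le K .
\]
Apply Proposition~\ref{prop:sens} to $n$ of the $q$-coordinates and the two Gaussian coordinates, and put $B=I$ after $t_1$. The other coordinates follow an independent OU process with exact score, so we may assume $d=n+2$.

We have $\int|\nabla p_{t_1}|\le J:=\sqrt{2d}\le C\sqrt N$. By Propositions~\ref{prop:hess} and~\ref{prop:length}(i), $f$ is $e^{C_1N}$-Lipschitz for some $C_1=C_1(\eta)$. Apply Proposition~\ref{prop:bias} with $\sigma=e^{-N/4}$ and $\lambda=C_1N$. Every subtracted term tends to zero as $N\to\infty$. Hence $\E f(\Xi_1(Y))-\E f(Y)\ge c$ for large $K$.

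For $t=t_1+1-\tau$ with $0\le\tau\le1$, define
\[
\xi_t=\big(\nabla\Phi_{t_1\to t}\;w_\tau\big)\circ\Phi_{t\to t_1},
\]
and let $\xi_t=0$ otherwise. By the chain rule, the ideal sampler on this interval is $\Phi_{t_1\to t}(\Xi_\tau(Y))$ with $Y\sim p_{t_1}$. Its output is $\Phi_{t_1\to0}(\Xi_1(Y))$, which gives the stated bias. The bias is a lower bound for $\W$ because $\tanh$ is 1-Lipschitz.

On $[t_1,t_1+1]$ the exact flow acts separately on each coordinate. By \eqref{eq:q}, these one-dimensional maps and their inverses have first and second derivatives bounded by absolute constants. Therefore $\|\nabla\xi_t\|\le CN\le CK$, and $|\xi_t|\le CNe^{-N/4}\le e^{-N/5}$ for large $K$.
\end{proof}

\section{Conclusion}

The error bound under weak log-concavity extends to matrix-valued variance-preserving processes, but with an exponential factor that strong log-concavity does not remove. We have identified the order of its exponent for kinetic models and for schedules with a prescribed eigenvalue range.

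The results are worst-case statements, and they do not describe the errors of a particular trained network. We have not optimized the dependence of the exponent on the target, and Theorem~\ref{thm:general} leaves out $d=2$. In fixed dimension, the kinetic lower bound comes from rare trajectories. It remains open whether the kinetic flow in fixed dimension can turn an exponentially small score error into a constant sampling error.

\appendix
\section*{Appendix}
Appendix~\ref{app:reg} proves Propositions~\ref{prop:hess} and~\ref{prop:length}. Appendices~\ref{app:kin}, \ref{app:loop} and~\ref{app:bias} prove Propositions~\ref{prop:res}, \ref{prop:sens} and~\ref{prop:bias}, respectively.

\section{Propagation of regularity}\label{app:reg}

We begin with a variance bound. \citet{brigati} use a related transport comparison for log-Lipschitz perturbations.

\begin{lemma}\label{lem:var}
Let $\nu\propto e^{-U}$, where $\nabla U$ is Lipschitz and
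$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\alpha|x-y|^2-2\sqrt M|x-y|$.
Then $\operatorname{Var}_\nu f\le4(\alpha+4M)/\alpha^2$ for every 1-Lipschitz $f$.
\end{lemma}

\begin{proof}
By mollification we may assume that $\nabla f$ is Lipschitz. Also assume $\int f\de\nu=0$. Let $\nu_\lambda\propto e^{\lambda f}\nu$. Drive the stationary Langevin diffusions of $\nu$ and $\nu_\lambda$ by the same Brownian motion. Their distance satisfies $\dot r\le-\alpha r+2\sqrt M+|\lambda|$. Letting time tend to infinity gives $|\int f\de\nu_\lambda|\le(2\sqrt M+|\lambda|)/\alpha$. Integrating in $\lambda$,
\[
\log\int e^{\lambda f}\de\nu\le\frac{2\sqrt M|\lambda|+\lambda^2/2}\alpha .
\]
The right side is at most $1$ for $\lambda=\pm\alpha/\sqrt{\alpha+4M}$. Since $\cosh x\ge1+x^2/2$, we get $\operatorname{Var}_\nu f\le2(e-1)/\lambda^2\le4/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hess}]
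Let $\phi=\log(p_0/\gamma_d)$, so that $\|\nabla^2\phi\|\le L_0+1$, and let $\Sigma=I-R_t^\top R_t$. Differentiating \eqref{eq:ratio} gives the stated factorization with
\[
G_t(y)=\E_\nu\nabla^2\phi+\operatorname{Cov}_\nu(\nabla\phi),\qquad \nu\propto e^\phi\,\mathcal N(R_t^\top y,\Sigma).
\]
Because $\Sigma\preceq I$, the potential of $\nu$ on its affine support is $V$ plus a convex quadratic function. This justifies the differentiation and shows that Lemma~\ref{lem:var} applies with $(\alpha_0,M_0)$. Applying it to the directional derivatives of $\phi$ gives $\|G_t\|\le H$. Finally, the logarithm of the distance between two solutions of \eqref{eq:flow} changes at rate at most $H\|B(t)R_t\|\|R_t\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
In the Frobenius norm, $\frac{\mathrm d}{\mathrm dt}\|R_t\|_{\mathrm F}^2=-2\|B^{1/2}R_t\|_{\mathrm F}^2$. Thus $\int_0^\infty\|B^{1/2}R_t\|^2\de t\le d/2$, and the Cauchy--Schwarz inequality gives
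\begin{equation}\label{eq:cs}
\Lambda^2\le\frac d2\,\sup_t\|B(t)\|\int_0^\infty\|R_t\|^2\de t .
\end{equation}
In (i), $\|R_t\|\le e^{-t}$. This gives $\Lambda\le\frac12\sqrt{Kd}$ by \eqref{eq:cs}, and $\Lambda\le K/2$ directly.

In (ii), tensoring with $I$ preserves operator norms, so we may take $d=2$. The matrix $P=\int_0^\infty R_tR_t^\top\de t$ solves $FP+PF^\top=I$, which gives $\operatorname{tr}P=\Gamma/2+2/\Gamma$. Now use \eqref{eq:cs}.

In (iii), $R_t$ is diagonal in a fixed orthonormal basis, with entries $\rho_i(t)$ decreasing from $1$. Hence $\Lambda\le\sum_i\int|\dot\rho_i|\de t\le d$.
\end{proof}

\section{Resonance in the kinetic flow}\label{app:kin}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
\emph{Step 1: the flow.} Let $(r_1,r_2)$ be the first column of the $2\times2$ factor of $R_t$. With $\lambda_\pm=\frac12(\Gamma\pm\sqrt{\Gamma^2-4})$,
\[
r_2(t)=-\frac{e^{-\lambda_-t}-e^{-\lambda_+t}}{\sqrt{\Gamma^2-4}},\qquad r_1(t)=1+\int_0^tr_2 .
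\]
In particular, $\Gamma|r_2|\le2$ for $\Gamma\ge3$. Put $s=1-r_1^2-r_2^2$ and
\[
\phi_s(x)=\log\big(1+\eta e^{-s/2}\cos x_1\,(1-e^{-s/2}\cos x_2)\big).
\]
By \eqref{eq:ratio}, $p_t(x,v)$ is a time-independent multiple of $e^{\phi_s(r_1x+r_2v)}\gamma_4(x,v)$. So \eqref{eq:flow} reads
\begin{equation}\label{eq:kinflow}
\dot x=v,\qquad \dot v=-x-\Gamma r_2\nabla\phi_s(r_1x+r_2v).
\end{equation}
The first and second spatial derivatives of this field are bounded uniformly in $\Gamma$ and $t$. Its divergence is $-\Gamma r_2^2\Delta\phi_s=\mathcal O(1/\Gamma)$.

Along a solution, put $w=\nabla_v\Pi_t$ and $\bar w=-\nabla_x\Pi_t$. Since $\Pi_t$ is transported by the flow, its gradient solves the adjoint linearized equation
\begin{equation}\label{eq:adj}
\dot w=\bar w+\Gamma r_2^2\,\nabla^2\phi_s\,w,\qquad \dot{\bar w}=-(I+\Gamma r_1r_2\nabla^2\phi_s)\,w .
\end{equation}
On a unit interval starting at $t_0$, let $\mathcal I=\int|w|\de t$. By \eqref{eq:adj}, $\bar w(t)=\bar w(t_0)+\mathcal O(\mathcal I)$ and $w(t)=w(t_0)+(t-t_0)\bar w(t_0)+\mathcal O(\mathcal I)$. The affine function on the right thus has $L_1$ norm $\mathcal O(\mathcal I)$, so both of its coefficients are $\mathcal O(\mathcal I)$. Hence $\sup_t|(w,\bar w)|^2\le C\int|w|^2\de t$. Taking expectations proves the last inequality of the proposition, for any $\psi$.

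\emph{Step 2: an unstable orbit.} Let $A\approx2.405$ be the first positive zero of the Bessel function $J_0$. Then $J_2(A)=2J_1(A)/A\ne0$. The curve $x=(A\cos\vartheta,0)$ solves Newton's equation $x''=-x+\nabla\phi_0(x)$. Its linearization in $(x_2,v_2)$ has the matrix
\[
\mathsf M(\vartheta)=\begin{pmatrix}0&1\\-1+\chi(\vartheta)&0\end{pmatrix},\qquad \chi(\vartheta)=\eta\cos(A\cos\vartheta).
\]
The even function $\chi$ has mean zero, and $\int_0^{2\pi}\chi\cos2\vartheta\de\vartheta=-2\pi\eta J_2(A)$. By variation of constants, the monodromy over $[0,2\pi]$ is
\[
I+\int_0^{2\pi}\chi\begin{pmatrix}-\sin\vartheta\cos\vartheta&-\sin^2\vartheta\\ \cos^2\vartheta&\sin\vartheta\cos\vartheta\end{pmatrix}\mathrm d\vartheta+\mathcal O(\eta^2)
=I-\pi\eta J_2(A)\begin{pmatrix}0&1\\1&0\end{pmatrix}+\mathcal O(\eta^2).
\]
It has determinant one. For small fixed $\eta$, its eigenvalues are therefore $e^{\pm2\pi\lambda}$ with $\lambda>0$, and its eigenvectors are close to $(1,\pm1)$. Floquet's theorem gives a smooth, invertible, $2\pi$-periodic matrix $P(\vartheta)$ with
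\begin{equation}\label{eq:floq}
P'=\mathsf MP-P\operatorname{diag}(\lambda,-\lambda).
\end{equation}
The first entry of $P(0)^{-1}(0,1)^\top$ is nonzero, since $(0,1)^\top$ is not an eigenvector.

\emph{Step 3: trajectories near the orbit.} Let $\eps>0$ be small in terms of $\eta$, and let $\Gamma$ be large in terms of $\eps$. Implied constants below do not depend on $\eps$ or $\Gamma$. Put $t_*=\eps\Gamma$ and $\delta=e^{-1.2\lambda t_*}$. On $[0,t_*]$ we have $|r_1-1|+|r_2|+s=\mathcal O(\eps)$. On $[\eps,t_*]$ we also have $\Gamma r_2=-1+\mathcal O(\eps)$.

Start \eqref{eq:kinflow} in the box
\[
\mathcal B=\{|x_1-A|\le\eps,\ |v_1|\le\eps,\ |x_2|\le\delta,\ |v_2|\le\delta\}.
\]
Write $(x_1,v_1)=\varrho(\cos\vartheta,-\sin\vartheta)$ and $\zeta=(x_2,v_2)$. Consider times $t\le t_*$ before $|\zeta|$ first reaches $\eps$.

The divergence bound shows that $\log p_t$ changes by $\mathcal O(\eps)$ along the trajectory. Since $\phi_0(\cdot,0)=0$, both $\phi_s$ and $\partial_1\phi_s$ are $\mathcal O(\eps)$ at $r_1x+r_2v$. It follows that $\varrho=A+\mathcal O(\eps)$ and $\dot\vartheta=1+\mathcal O(\eps)$. As $\phi_s$ is even in its second argument, at the same point we have
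\begin{equation}\label{eq:approx}
\nabla^2\phi_s=\operatorname{diag}(0,\chi(\vartheta))+\mathcal O(\eps),\qquad \partial_2\phi_s=\chi(\vartheta)x_2+\mathcal O(\eps|\zeta|).
\end{equation}
For $t\ge\eps$, equations \eqref{eq:kinflow}, \eqref{eq:floq} and \eqref{eq:approx} show that $P(\vartheta)^{-1}\zeta$ solves a linear equation with matrix $\operatorname{diag}(\lambda,-\lambda)+\mathcal O(\eps)$. For $t\le\eps$ we use $|\dot\zeta|\le C|\zeta|$. Thus
\[
|\zeta(t)|\le C\delta e^{1.1\lambda t}\le Ce^{-0.1\lambda t_*}<\eps .
\]
So $|\zeta|$ never reaches $\eps$, and these estimates hold up to time $t_*$.

\emph{Step 4: growth of the gradient.} Fix $\psi_1,\psi_2\in C_c^\infty(\R)$ with $\psi_1=1$ on $[A-1,A+1]$ and $\psi_2'=1$ on $[-1,1]$. Let $\psi(x)=\delta\psi_1(x_1)\psi_2(x_2/\delta)$. Then $\|\nabla\psi\|^2_{L_2(\mu)}\le C\delta$. The derivative bounds for $\Pi_t$ follow from Step 1 and Gr\"onwall's inequality.

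On $\mathcal B$, the initial data of \eqref{eq:adj} are $(w_1,\bar w_1)=(0,0)$ and $(w_2,\bar w_2)=(0,-1)$. Put
\[
(z_+,z_-)^\top=P(\vartheta)^{-1}(w_2,\bar w_2)^\top,\qquad z_0=(z_-,w_1,\bar w_1).
\]
At time $\eps$, Step 2 gives $|z_+|\ge c$ and $|z_0|\le C_1|z_+|$, with $c$ and $C_1\ge1$ independent of $\eps$. Afterwards, \eqref{eq:adj}, \eqref{eq:floq} and \eqref{eq:approx} give
\[
|\dot z_+-\lambda z_+|\le C\eps(|z_+|+|z_0|),\qquad \frac{\mathrm d}{\mathrm dt}|z_0|\le C\eps(|z_+|+|z_0|),
\]
because the unperturbed motion of $(w_1,\bar w_1)$ is a rotation. Now fix $\eps$ so that also $C\eps(1+C_1)\le0.1\lambda$. The cone $|z_0|\le C_1|z_+|$ is then invariant, and $|z_+|$ grows at rate at least $0.9\lambda$. Since $p_0(\mathcal B)\ge c\delta^2$,
\[
Q^2\ge c\,\delta^2e^{1.8\lambda t_*}\ge c\,e^{0.6\lambda t_*}\|\nabla\psi\|_{L_2(\mu)}^2 .
\]
As $t_*=\eps\Gamma$, this proves both lower bounds on $Q$.
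\end{proof}

\section{Sensitivity under rotating schedules}\label{app:loop}

Write $y=(a_1,\dots,a_n,b)$ with $b\in\R^2$, and let $r_i(t)=R_te_i$ for $i\le n$. Suppose that these vectors are pairwise orthogonal. The first $n$ noise coordinates in \eqref{eq:ratio} are then independent, and
\[
p_t(y)\propto\gamma_{n+2}(y)\prod_{i=1}^n\big(1+\eta e^{-(1-|r_i|^2)/2}\cos\langle r_i,y\rangle\big).
\]
For $F=B$ we have $\dot r_i=-Br_i$, so \eqref{eq:flow} becomes
\begin{equation}\label{eq:ridge}
\dot y=\sum_{i=1}^ng(r_i,y)\,\dot r_i,\qquad
g(r,y)=-\frac{\eta e^{-(1-|r|^2)/2}\sin\langle r,y\rangle}{1+\eta e^{-(1-|r|^2)/2}\cos\langle r,y\rangle}.
\end{equation}
Here $|g|\le1$ and $|\nabla_yg|\le1/3$.

\subsection{One loop}

Choose an index $i$, a unit vector $v$ in the $b$-plane, a speed $\omega>0$ and an angle $\Omega\in2\pi\mathbb N$. A \emph{loop} is the following schedule, in local time $0\le s\le\Omega/\omega$:
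\begin{equation}\label{eq:loop}
B=I+ww^\top,\qquad w=\sqrt n\,\hat r-\frac{1}{\sqrt n}\frac{\mathrm d\hat r}{\mathrm ds},\qquad \hat r(s)=\cos(\omega s)e_i-\sin(\omega s)v .
\end{equation}
It satisfies $I\preceq B\preceq(1+n+\omega^2/n)I$ and $B\hat r=(1+n)\hat r-\mathrm d\hat r/\mathrm ds$. Suppose that $r_j=\rho_je_j$ for all $j$ at the start of the loop. Then
\[
r_i(s)=\rho_ie^{-(1+n)s}\hat r(s),\qquad r_j(s)=\rho_je^{-s}e_j\quad(j\ne i).
\]
These vectors remain orthogonal, and all lie on their original axes at the end.

By \eqref{eq:ridge}, the component of $b$ orthogonal to $v$ does not move, and the pair $(a_i,\langle v,b\rangle)$ evolves on its own. Let $\Psi_{\rho,\eps}:\R^2\to\R^2$ be its reverse-time map over the loop, where $\rho=\rho_i$ and $\eps=(1+n)/\omega$. Using the angle $\omega s$ as time shows that, for fixed $\Omega$, this map is jointly smooth in $\rho$, $\eps$ and its argument, including at $(\rho,\eps)=(1,0)$. It does not depend on $v$.

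Let $U=-\log q+\log q(0)$. At $(\rho,\eps)=(1,0)$, put $\alpha=\langle\hat r,y\rangle$ and $\beta=-\langle\hat r',y\rangle$, where primes denote derivatives in the angle. Equation \eqref{eq:ridge} gives $\alpha'=-\beta$ and $\beta'=U'(\alpha)$. At both ends of the loop, $(\alpha,\beta)=(a_i,\langle v,b\rangle)$. Hence $\Psi:=\Psi_{1,0}$ is the time-$\Omega$ flow of the Hamiltonian
\[
E(\alpha,\beta)=U(\alpha)+\beta^2/2 .
\]
In particular, $\Psi$ preserves $\nu=q\otimes\gamma_1$.

\begin{lemma}[Gain in one loop]\label{lem:gain}
There are $\Omega\in2\pi\mathbb N$ and $\eps_0,\delta_0,c_0\in(0,1)$, depending only on $\eta$, with the following property. Let $1-\eps_0\le\rho\le1$ and $0\le\eps\le\eps_0$. Let $(a,b)\sim q_{\rho'}\otimes\gamma_2$ for some $\rho'\in[0,1]$. Let $\Delta=(\Delta_a,\Delta_b)$ be a random vector, possibly dependent on $(a,b)$, such that $\Delta_b\ne0$ almost surely and $\Prob(|\Delta|>\delta_0)\le c_0$.

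Choose $v$ uniformly on the unit circle, independently of these variables. Apply the reversed loop to $(a,b)$ and to $(a,b)+\Delta$. Then the new difference $\Delta_b^+$ of the $b$-components satisfies
\[
\E\log\frac{|\Delta_b^+|}{|\Delta_b|}\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{Shear.} The period $P(E)$ of the oscillator is smooth for $E>0$. It tends to $2\pi/\sqrt{U''(0)}<2\pi$ as $E\to0$. It is also the derivative of the area enclosed by the orbit, and this area is $2\pi E+\mathcal O(1)$ because $U(\alpha)-\alpha^2/2$ is bounded. Thus $P$ is not constant. Fix a compact interval $\mathcal I\subset(0,\infty)$ of positive length on which $P'\ne0$.

In energy--phase coordinates, $\Psi$ is $(E,\varphi)\mapsto(E,\varphi+\Omega/P(E))$ with $\varphi\in\R/\mathbb Z$. The vector $\partial_\varphi$ equals $P(E)\,(\beta,-U'(\alpha))$, and $|U'(\alpha)|\ge\frac23|\alpha|$. For $E(x)\in\mathcal I$ and $\zeta\in\R^2$, we obtain
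\begin{equation}\label{eq:shear}
|(\nabla\Psi(x)\zeta)_2|\ge c_1\Omega\,|\Psi(x)_1|\,|\langle\nabla E(x),\zeta\rangle|-C_1|\zeta|,
\end{equation}
with $c_1,C_1$ independent of $\Omega$.

\emph{A good event.} Put $x=(a,\langle v,b\rangle)$ and $\zeta=(\Delta_a,\langle v,\Delta_b\rangle)$. The density of $x$ lies between $\nu/2$ and $2\nu$. Set $c_0=\nu(E\in\mathcal I)/10$, so that $\Prob(E(x)\in\mathcal I)\ge5c_0$. Since $\Psi$ preserves $\nu$, there is $\sigma>0$, independent of $\Omega$, such that
\[
\Prob(\min\{|a|,|b|\}<\sigma)\le c_0,\qquad \Prob(|\Psi(x)_1|<\sigma)\le c_0 .
\]
If $\vartheta$ is the polar angle of $v$, then $\langle\nabla E(x),\zeta\rangle=A_0+A_1\cos(2\vartheta-\vartheta_0)$, where $\vartheta_0$ does not depend on $v$ and
\[
A_0=U'(a)\Delta_a+\tfrac12\langle b,\Delta_b\rangle,\qquad A_1=\tfrac12|b||\Delta_b| .
\]
When $\min\{|a|,|b|\}\ge\sigma$, we have $|A_0|+2A_1\ge|U'(a)\Delta_a|+A_1\ge\sigma|\Delta|/2$. In that case, for $t<1/4$,
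\[
\Prob_v\big(|A_0+A_1\cos(2\vartheta-\vartheta_0)|\le t(|A_0|+2A_1)\big)\le C\sqrt t .
\]
Indeed, the event is empty if $|A_0|\ge2A_1$. Otherwise it confines the cosine to an interval of length $8t$. Choose $t$ with $C\sqrt t\le c_0$, and put $\sigma'=t\sigma/2$. Removing four events of probability at most $c_0$, we find that
\begin{equation}\label{eq:good}
E(x)\in\mathcal I,\qquad|\Psi(x)_1|\ge\sigma,\qquad|\langle\nabla E(x),\zeta\rangle|\ge\sigma'|\Delta|,\qquad|\Delta|\le\delta_0
\end{equation}
hold together with probability at least $c_0$.

\emph{Choice of constants.} Let $G=e^{2/c_0}$, and choose $\Omega$ with $c_1\sigma\sigma'\Omega-C_1\ge G+1$. By compactness, we can then choose $\eps_0,\delta_0$ so that $\|\nabla\Psi_{\rho,\eps}(x')-\nabla\Psi(x)\|\le1$ whenever $E(x)\in\mathcal I$ and $|x'-x|\le\delta_0$. On the event \eqref{eq:good}, inequality \eqref{eq:shear} and $|\zeta|\le|\Delta|$ give
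\[
|\Delta_b^+|\ge\big|\big(\Psi_{\rho,\eps}(x+\zeta)-\Psi_{\rho,\eps}(x)\big)_2\big|\ge G|\Delta|\ge G|\Delta_b| .
\]
In every case, the component orthogonal to $v$ is unchanged. The logarithm in the lemma is therefore at least $\log|\sin\angle(v,\Delta_b)|$, which is nonpositive and has mean $-\log2$. The expectation is at least $c_0\log G-\log2\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sens}}

Take the constants of Lemma~\ref{lem:gain}, and put $t_1=\eps_0/2$ and $\omega=N\Omega/t_1$. Fill $[0,t_1]$ with $N$ loops, using each index $i\le n$ exactly $\ell$ times. Each $|r_i|$ decreases from $1$ to $e^{-2t_1}\ge1-\eps_0$. Also $(1+n)/\omega\le\eps_0$, and
\[
\|B\|=1+n+n\ell^2\Omega^2/t_1^2\le C_0n\ell^2
\]
for large $C_0$. Number the loops in the order in which the reverse flow meets them. Choose their directions $v_1,\dots,v_N$ independently and uniformly. At the endpoints of the loops, $p_t$ is a product of densities $q_\rho$ and $\gamma_2$ that does not depend on these directions.

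Draw $Y\sim p_{t_1}$ independently, let $z$ lie in the $b$-plane with $|z|=e^{-N/2}$, and run the reverse flow from $Y$ and $Y+z$. Let $\Delta^{(j)}\in\R^3$ be their difference on entering loop $j$, in the coordinates $(a_i,b)$ of that loop. The entering states are independent of $v_j$.

Suppose that $\Prob(|\Delta^{(j)}|>\delta_0)\le c_0$ for every $j$. The $b$-difference stays nonzero almost surely, so Lemma~\ref{lem:gain} applies to each loop. Summing its conclusions, the final difference satisfies $\E\log|\Delta_b|\ge N/2$. On the other hand, the active vector $r_i$ travels a distance at most $2\Omega$ in each loop. By \eqref{eq:ridge} and $|g|\le1$, the final difference is at most $1+4N\Omega$. This is a contradiction for $N\ge C_0$.

Hence $\Prob(|\Delta^{(j)}|>\delta_0)>c_0$ for some $j$. Fix deterministic $v_1,\dots,v_{j-1}$ for which this still holds. Replace each of the loops $j,\dots,N$ by the schedule $B=I+ne_ie_i^\top$, with the same index $i$ and the same duration. The vectors $r_1,\dots,r_n$ are unchanged at all endpoints, so the flow through the loops $1,\dots,j-1$ is unchanged too.

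On the replaced part, \eqref{eq:ridge} acts separately on each coordinate. It multiplies each coordinate difference by at least $e^{-1/3}$. Since $e^{-1/3}/\sqrt3>1/3$, some fixed coordinate $i$ of the two outputs differs by at least $\delta_0/3$ with probability at least $c_0/3$. That coordinate of $\Phi_{t_1\to0}(Y)$ has law $q$ or $\gamma_1$, so it lies in $[-C,C]$ except with probability $c_0/6$. As $\tanh$ is continuous and strictly increasing, $\E|f(Y+z)-f(Y)|\ge c$. \qed

\section{From sensitivity to bias}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $P_s$ denote convolution with $\mathcal N(0,s^2I)$. Put $G=fp$ and $s_\tau=\sigma e^{-\lambda\tau}$. In the norm of $L_1(\R^d)$,
\begin{gather*}
\|G(\cdot+z)-G\|_1\ge D-|z|J,\qquad \|P_\sigma G(\cdot+z)-P_\sigma G\|_1\le|z|/\sigma,\\
\|P_sG-G\|_1\le s\|\nabla G\|_1\le s(L+J).
\end{gather*}
The triangle inequality gives
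\begin{equation}\label{eq:band}
\|P_{s_1}G-P_\sigma G\|_1\ge\tfrac12\big(D-|z|J-|z|/\sigma\big)-s_1(L+J).
\end{equation}

Let $\chi=\operatorname{sign}(P_{s_1}G-P_\sigma G)$, and define
\[
m_\tau=1+\tfrac14\big(P_{s_\tau}\chi-P_\sigma\chi\big)\in[\tfrac12,\tfrac32],\qquad
w_\tau=\frac{\lambda s_\tau^2\,\nabla P_{s_\tau}\chi}{4m_\tau}.
\]
Differentiating the Gaussian kernel gives $|\nabla P_s\chi|\le1/s$ and $\|\nabla^2P_s\chi\|\le1/s^2$. Consequently $|w_\tau|\le\lambda s_\tau/2$ and $\|\nabla w_\tau\|\le\lambda$.

Since $\partial_sP_s=s\Delta P_s$, we have $\partial_\tau m_\tau+\operatorname{div}(m_\tau w_\tau)=0$, and $m_0=1$. So $\Xi_\tau$ sends Lebesgue measure to $m_\tau(y)\de y$. By the symmetry of $P_s$,
\[
\int G(\Xi_1(y))\de y=\int Gm_1=\E f(Y)+\tfrac14\|P_{s_1}G-P_\sigma G\|_1 .
\]
The left side differs from $\E f(\Xi_1(Y))$ by at most
\[
\int|p(\Xi_1(y))-p(y)|\de y\le\int_0^1\sup|w_\tau|\int|\nabla p|\,m_\tau\de y\de\tau\le\sigma J .
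\]
Combining this with \eqref{eq:band} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aharonov and Vardi(1980)]{aharonov}
Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Physical Review D}, 21, 1980.

\bibitem[Arnold(1989)]{arnold}
V.~I. Arnold. \emph{Mathematical Methods of Classical Mechanics}. Springer, second edition, 1989.

\bibitem[Beyler and Bach(2025)]{beyler}
E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

\bibitem[Blumenthal et~al.(2017)]{blumenthal}
A.~Blumenthal, J.~Xue, and L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. \emph{Annals of Mathematics}, 185, 2017.

\bibitem[Brigati and Pedrotti(2025)]{brigati}
G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. \emph{Electronic Communications in Probability}, 30, 2025.

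\bibitem[Chaintron et~al.(2025)]{chaintron}
L.-P. Chaintron, G.~Conforti, and K.~Eichinger. Propagation of weak log-concavity along generalised heat flows via Hamilton--Jacobi equations. arXiv:2508.07931, 2025.

\bibitem[Chewi et~al.(2026)]{chewi}
S.~Chewi, K.~Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383, 2026.

\bibitem[Conforti(2024)]{conforti}
G.~Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges. \emph{Probability Theory and Related Fields}, 189, 2024.

\bibitem[Dockhorn et~al.(2022)]{dockhorn}
T.~Dockhorn, A.~Vahdat, and K.~Kreis. Score-based generative modeling with critically-damped Langevin diffusion. In \emph{ICLR}, 2022.

\bibitem[Gao and Zhu(2024)]{gao}
X.~Gao and L.~Zhu. Convergence analysis for general probability flow ODEs of diffusion models in Wasserstein distances. arXiv:2401.17958, 2024.

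\bibitem[Gentiloni-Silveri and Ocello(2025)]{gentiloni}
M.~Gentiloni-Silveri and A.~Ocello. Beyond log-concavity and score regularity: Improved convergence bounds for score-based generative models in $W_2$-distance. In \emph{ICML}, 2025.

\bibitem[Kim and Milman(2012)]{kim}
Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Mathematische Annalen}, 354, 2012.

\bibitem[Kremling et~al.(2025)]{kremling}
G.~Kremling, F.~Iafrate, M.~Taheri, and J.~Lederer. Non-asymptotic error bounds for probability flow ODEs under weak log-concavity. arXiv:2510.17608, 2025.

\bibitem[Li et~al.(2024)]{li}
R.~Li, Q.~Di, and Q.~Gu. Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237, 2024.

\bibitem[Liu et~al.(2026)]{liu}
P.~Liu, Z.~M. Li, and X.~Cheng. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512, 2026.

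\bibitem[Moser(1965)]{moser}
J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120, 1965.

\bibitem[Otto and Villani(2000)]{otto}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173, 2000.

\bibitem[Pang et~al.(2026)]{pang}
T.~Pang, Z.~Shen, and R.~Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.

\bibitem[Song et~al.(2021)]{song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem[St\'ephanovitch(2026)]{stephanovitch}
A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

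\bibitem[Strasman et~al.(2025)]{strasman}
S.~Strasman, S.~Surendran, C.~Boyer, S.~Le~Corff, V.~Lemaire, and A.~Ocello. Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419, 2025.

\bibitem[Zhou(2026)]{zhou}
Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

\end{thebibliography}
\end{document}
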